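# Sharp Efficiency Limits for SCORE Allocations on Large Random Multi-objective Ranking and Selection Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider allocating a simulation budget to identify the Pareto set among $r$ systems with $d\ge2$ normal objectives. The SCORE allocation of Applegate, Feldman, Hunter, and Pasupathy approximates the static allocation with the fastest decay rate of the misclassification probability. We determine the fraction of that rate which it attains on a model taken from their experiments. The means are independent and uniform in a ball, the systems share a covariance matrix with unit variances, and allocations are computed from the true parameters. We fix $d$ and let $r\to\infty$, so the number $p$ of Pareto systems grows. All results hold with probability tending to one.

The fraction is $p^{-2/3}$ up to logarithmic factors, both for SCORE and for its independent variant, iSCORE. The cause is the rule that retains only the nearest competitor of each phantom Pareto system on each objective. Retaining a fixed number $m$ of nearest competitors changes the fraction to $p^{-2/(2m+1)}$, again up to logarithmic factors. When all constraints are retained, SCORE is asymptotically optimal, whereas under a common correlation $\rho\ge0$, iSCORE still loses a factor that is asymptotically between $1+(d-2)\rho$ and $1+(d-1)\rho$.

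**Key words:** multi-objective ranking and selection, constraint reduction, random Pareto sets

## 1 Introduction

In *multi-objective ranking and selection* (MORS), noisy simulation output is used to decide which of finitely many systems are non-dominated. When each system receives a fixed share of the budget, the probability of a wrong answer decays exponentially. We call the ratio of an allocation's decay rate to the best such rate its *efficiency*.

Applegate et al. [2018] characterize the optimal allocation by a program with exponentially many constraints. They reach the tractable SCORE allocation in three steps. Each non-Pareto system receives a share inversely proportional to a *score*. The exact inclusion constraints are replaced by constraints built from *phantom Pareto systems*. Finally, most constraints are dropped. A fourth step, treating the objectives as independent, gives iSCORE.

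Their experiments suggest that the first three steps cost little and that the cost of the fourth shrinks as systems are added. However, the comparisons with the unreduced program stop at about thirty Pareto systems, and no efficiency bound is proved. We analyze all four steps on large instances of their variable Pareto test family (Table 1).

*Table 1: Efficiency as $r\to\infty$ under Assumptions 1 and 2, with probability tending to one. A tilde hides powers of $\log r$.*

| Inclusion constraints per phantom and objective | SCORE | iSCORE |
|---|---|---|
| The nearest one (the original rule) | $\tilde\Theta(p^{-2/3})$ | $\tilde\Theta(p^{-2/3})$ |
| The nearest $m$, with $m$ fixed | $\tilde\Theta(p^{-2/(2m+1)})$ | $\tilde\Theta(p^{-2/(2m+1)})$ |
| All | $1-\tilde O(p^{-1/2})$ | between $\frac{1-o(1)}{1+(d-1)\rho}$ and $\frac{1+o(1)}{1+(d-2)\rho}$ † |

† For a common correlation $\rho\in[0,1)$.

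### 1.1 Commentary on the Results

1. (Why efficiency vanishes.) Suppose a non-Pareto system, the *victim*, is dominated by a single Pareto system, and only narrowly. A second non-Pareto system, the *decoy*, lies slightly nearer to the same phantom but competes on two objectives. SCORE retains the decoy's constraint and drops the victim's. The cheapest way to satisfy the decoy's constraint is to sample a different Pareto system, so the one that dominates the victim receives too few replications.

2. (Where the exponent comes from.) On the scale of the distance between adjacent systems, a victim within distance $\delta$ has probability of order $\delta$, and each decoy has probability of order $\delta^2$. The configuration appears somewhere once $p\delta^{2m+1}$ is large, and it reduces the rate to about $\delta^2$. We prove that no other configuration does more damage, up to logarithms.

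3. (How far the rule can be improved.) No fixed $m$ gives constant efficiency. Even a small constant multiple of $\log r/\log\log r$ is too few.

4. (The other approximations.) Scores and phantoms together lose a vanishing fraction of the rate. Ignoring a positive common correlation loses a factor that grows linearly in $d$ and persists as systems are added.

### 1.2 Organization

We discuss related work in §2 and formulate the problem in §3. The geometry of random Pareto sets is developed in §4. We treat the unreduced program in §5, constraint reduction in §6, and independence in §7.

### 1.3 Notation and Convention

We write $x\leqq y$ for componentwise inequality, and say that $x$ is *below* $y$ if $x_k<y_k$ for all $k$. The vectors $\mathbf 1$ and $e_k$ are the all-ones and unit vectors, and $x_+$ is the positive part.

The symbols $\lesssim,\gtrsim,\asymp$ hide constant factors, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide constant powers of $\log r$. The letters $K$ and $\gamma$ denote large and small positive constants. Unless stated otherwise, constants depend only on $d$ and the covariance matrix. We assume $r$ is large, and "w.h.p." means with probability tending to one. Throughout, $q:=r^{1-1/d}$.

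## 2 Related Literature

### 2.1 Rate-Optimal Allocations and SCORE

Glynn and Juneja [2004] introduce the large-deviations formulation of budget allocation. Pasupathy et al. [2015] derive score allocations for constrained selection, and Feldman and Hunter [2018] do so for two objectives. The latter limit theorem holds the Pareto set fixed and adds non-Pareto systems under regularity conditions. Applegate et al. [2018] assume an analogous regime for general $d$. We follow the definitions and numbering of their July 2018 preprint. To our knowledge, the efficiency of their reduced program has not been bounded before.

Phantoms are due to Hunter and McClosky [2016] for $d=2$. They coincide with the local upper bounds studied by Klamroth et al. [2015], and Zhao and Eckman [2026] use them for screening.

### 2.2 Other Work That We Draw On

Auer et al. [2016] express the difficulty of Pareto identification through inverse squared gaps, and the allocation in our Lemma 6 has that form. Crepon et al. [2024] evaluate the exact rate in polynomial time for fixed $d$ and identity covariance; we write the inclusion rate as they do. The order $r^{1-1/d}$ for the number of Pareto points is familiar in stochastic geometry [see Yukich, 2015]. Our localization argument borrows the use of $\varepsilon$-nets from the study of random polytopes [Vu, 2005].

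## 3 Problem Setting and Formulation

### 3.1 Problem Statement

System $s\in\{1,\dots,r\}$ has mean $g(s)\in\mathbb R^d$, and smaller values are better. Let $\mathcal P$ be the Pareto set and $p=|\mathcal P|$. A misclassification occurs when the sample means have a different Pareto set.

An *allocation* is a nonnegative vector $n=(n_1,\dots,n_r)$ with total $|n|$. Let $z(n)$ be twice the decay rate, as $T\to\infty$, of the misclassification probability when system $s$ receives $Tn_s$ replications. Since $z$ is homogeneous of degree one, the efficiency of $n$ is
$$\operatorname{eff}(n)=\frac{N^*z(n)}{|n|},\qquad N^*:=\min\{|n'|:z(n')\ge1\}.$$

### 3.2 Assumptions

**Assumption 1.** *All replications are independent. Those of system $s$ are normal with mean $g(s)$ and covariance $\Sigma$, a fixed positive definite matrix with unit diagonal.*

**Assumption 2.** *The dimension $d\ge2$ is fixed, and $g(1),\dots,g(r)$ are independent and uniform in the unit ball $\mathcal B$.*

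Up to scale and translation, this is the variable Pareto method of Applegate et al. [2018, §8]. We omit their numerical safeguard that certain objective values differ by at least $10^{-4}$, since no fixed separation can persist as $r\to\infty$. Almost surely, no two systems tie on any objective.

### 3.3 The Rates and the Allocations

For positive definite $V$ and $\Delta\in[-\infty,\infty)^d$, let
$$h_V(\Delta):=\min\{(x^\top V^{-1}x)^{1/2}:x\geqq\Delta\}.$$
By Theorem 1 of Applegate et al. [2018], $z(n)$ is the smallest of the exclusion rates $E^\Sigma_{i'i}(n)$, for distinct $i,i'\in\mathcal P$, and the inclusion rates $R_j(n)$, for $j\notin\mathcal P$. Here
$$E^V_{i'i}(n):=\frac{h_V(g(i')-g(i))^2}{1/n_i+1/n_{i'}},$$
$$R_j(n):=\min_x\Big\{n_j(g(j)-x)^\top\Sigma^{-1}(g(j)-x)+\sum_{i\in\mathcal P}n_i\big[\min_k(x_k-g_k(i))\big]_+^2\Big\}.\tag{1}$$

A *phantom* is a maximal $u\in(-\infty,\infty]^d$ with no system below it. Each finite coordinate $k$ has a *contributor* $i=i_k(u)\in\mathcal P$, for which $g_k(i)=u_k$ and $g_l(i)<u_l$ for $l\ne k$. Different coordinates have different contributors. The phantom inclusion rate is
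$$F^V_{ju}(n):=\min_x\Big\{n_j(g(j)-x)^\top V^{-1}(g(j)-x)+\sum_{k:u_k<\infty}n_{i_k(u)}(x_k-u_k)_+^2\Big\}.\tag{2}$$

Set $C=\Sigma$ for SCORE and $C=I$ for iSCORE, and write $h,E,F$ for $h_C,E^C,F^C$. Changing $C$ changes these quantities by bounded factors. The score of $j\notin\mathcal P$ is $D_j^2/2$, where $D_j:=\min_u h(g(j)-u)$. Coordinate $k$ is *active* for $\Delta$ if deleting the requirement $x_k\ge\Delta_k$ lowers $h(\Delta)$.

For $m\in\{1,2,\dots,\infty\}$, consider
$$\begin{aligned}\text{Problem }Q_m:\quad&\text{minimize }|n|\text{ over }(n,c)\text{ s.t.}\\&n_j=c/D_j^2\ \text{ for all }j\notin\mathcal P,\\&E_{i'i}(n)\ge1\text{ and }F_{ju}(n)\ge1\ \text{ for all retained pairs},\end{aligned}$$
with optimal value $N_m$. The retained pairs are as follows.

- *Inclusion.* For each phantom $u$ and coordinate $k$, consider the $j\notin\mathcal P$ for which $k$ is active for $g(j)-u$. Retain the $m$ with the smallest $h(g(j)-u)$, or all of them if there are fewer.
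- *Exclusion.* For each $i$, retain the $E_{i'i}$ with the smallest $h(g(i')-g(i))$. Also retain $E_{i'i}$ whenever $h(g(i)-g(i'))$ is less than the 25th percentile of these $p(p-1)$ numbers. Any further exclusion constraints may be retained.

By homogeneity, the SCORE and iSCORE allocations of Applegate et al. [2018, §7] are normalized solutions of $Q_1$. Our results hold for every optimal solution.

### 3.4 Basic Properties of the Rates

The *difference vector* $\Delta$ of a constraint is $g(i')-g(i)$ or $g(j)-u$. It always has a positive coordinate. By the optimality conditions and strict convexity, the minimizer defining $h(\Delta)$ is $x=C\lambda$, where $\lambda\geqq0$ is positive exactly on the active coordinates, and $h(\Delta)^2=\lambda^\top\Delta=\lambda^\top C\lambda$. Since $|x_k|\le h(\Delta)$ and $\|\lambda\|\lesssim h(\Delta)$,
$$\max_k\Delta_k\le h(\Delta)\lesssim\max_{k\text{ active}}\Delta_k,\qquad|\Delta_k|\le h(\Delta)\ \text{ for active }k.\tag{3}$$

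For any $\mu\geqq0$ supported on the finite coordinates of $u$, the Cauchy–Schwarz inequality gives
$$F_{ju}\ge\frac{(\mu^\top\Delta)_+^2}{\mu^\top C\mu/n_j+\sum_k\mu_k^2/n_{i_k(u)}}.$$
Taking $\mu=e_k$ or $\mu=\lambda$ here, and $x=g(j)$ in (2), we obtain
$$\frac{(\Delta_k)_+^2}{1/n_j+1/n_{i_k(u)}}\le F_{ju}\le\sum_l n_{i_l(u)}(\Delta_l)_+^2,\tag{4}$$
$$\frac1{F_{ju}}\le\frac{1}{h(\Delta)^2}\Big(\frac1{n_j}+\max_{k\text{ active}}\frac K{n_{i_k(u)}}\Big).\tag{5}$$

Because the systems have equal variances, the phantom constraints are conservative.

**Lemma 1.** *For every $n$ and $j\notin\mathcal P$, we have $R_j(n)\ge\min_uF^\Sigma_{ju}(n)$.*

*Proof.* By continuity, it suffices to bound the objective in (1) at points $x$ for which the numbers $x_k-g_k(i)$ are distinct. Start from $u=x-t\mathbf 1$ with $t$ large, and decrease $t$ to $-\infty$. Freeze a moving coordinate $k$ as soon as some $i\in\mathcal P$ has $g_k(i)=u_k$ and $g_l(i)<u_l$ for all $l\ne k$. No system ever gets below $u$, and the final $u$ is a phantom.

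When $k$ freezes, $x_l-g_l(i)>x_l-u_l\ge t=x_k-g_k(i)$ for all $l\neq k$. Thus $x_k-u_k=\min_l(x_l-g_l(i_k(u)))$, and the sum in (2) consists of some of the terms of the sum in (1). ∎

## 4 The Geometry of a Random Pareto Set

### 4.1 Competition Is Local

Let $M$ be a sufficiently large constant multiple of $\log r$. Axis-parallel boxes have finite VC dimension. Hence, by the $\varepsilon$-net theorem [Haussler and Welzl, 1987], w.h.p. every open axis-parallel box in $\mathcal B$ of volume at least $M/r$ contains a system. We work on this event.

The spacing of Pareto systems varies along the sphere, so we need a local scale. Define
$$v(x):=(-x)_+,\qquad\psi(x):=1-\|v(x)\|^2,\qquad w_k(x,t):=\frac t{v_k(x)+\sqrt t}.$$
For $x\in\mathcal B$, let $\tau(x)$ solve $\prod_kw_k(x,\tau(x))=M/r$. Then
$$1/r\le\tau(x)\le L:=2(M/r)^{1/d},\qquad\tau(x)/2\le w_k(x,\tau(x))\le\sqrt{\tau(x)},$$
and $\psi(x)\ge\max\{1-\|x\|^2,\|x_+\|^2\}$. We use two scaling facts.

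- **(S1)** Multiplying $t$ by $b\ge1$ multiplies $w_k(x,t)$ by a factor in $[\sqrt b,b]$. Hence $\prod_kw_k(x,t)\lesssim M/r$ implies $t\lesssim\tau(x)$, and likewise for $\gtrsim$.
- **(S2)** If $\|v(x)-v(y)\|\lesssim\sqrt t$, then $w_k(x,t)\asymp w_k(y,t)$.

For a constant $K_0$, call $x\in\mathcal B$ *shallow* if $\psi(x)\le K_0\tau(x)$. Let $\mathcal N(x)$ be the box centered at $x$ with half-sides $K_0w_k(x,\tau(x))$. Two systems are *neighbors* if both are shallow and each lies in the other's box. Write $\tau_i=\tau(g(i))$.

**Lemma 2.** *For sufficiently large $K_0$, the following hold for every $i\in\mathcal P$.*

*(a) System $i$ is shallow. If $u=g(i)$, or $u$ is a phantom to which $i$ contributes, then every other system $s$ with $g(s)\leqq u+\tau_i\mathbf 1$ is a neighbor of $i$.*

*(b) Some $i'\in\mathcal P\setminus\{i\}$ has $h(g(i')-g(i))\lesssim\tau_i$.*

*(c) If $i'\in\mathcal P$ and $g(i')\leqq g(i)+t\mathbf 1$ with $\tau_i\le t\le2$, then $\tau_{i'}\lesssim t$ and, for all $k$,*
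$$|g_k(i')-g_k(i)|\lesssim w_k(g(i),t)\asymp w_k(g(i'),t)\le\sqrt t.$$

*Proof.* Let $x=g(i)$. Suppose $u\geqq x$ and no system is below $u$. The open box with upper corner $-v(u)$ and sides $w_k(u,\psi(u))/(3d)$ lies below $u$. It also lies in $\mathcal B$, because $v_kw_k\le\psi$ and $w_k^2\le\psi$. Its volume is therefore less than $M/r$. Since $v(u)\leqq v(x)$, (S1) gives
$$\psi(u)\lesssim\tau_i.\tag{6}$$

(a) Taking $u=x$ shows that $x$ is shallow. For the given $u$, put $v'=v(u+\tau_i\mathbf 1)$ and $\psi'=\psi(u+\tau_i\mathbf 1)$, so that $\psi'\lesssim\tau_i$ by (6). Any $y\in\mathcal B$ with $y\leqq u+\tau_i\mathbf 1$ has $y_k^2\le v_k'^2+\psi'$, and also $y_k\le-v'_k$ if $v_k'>0$. Thus $y_k$ lies in a fixed interval of length at most $2\psi'/(v_k'^2+\psi')^{1/2}$.

The point $x$ is one such $y$, so the denominator is at least $\max\{v_k(x),\sqrt{\psi'}\}$. Hence $|y_k-x_k|\le4w_k(x,\psi')\lesssim w_k(x,\tau_i)$. By (S1) and (S2), $\tau(y)\asymp\tau_i$ and $w_k(y,\tau(y))\asymp w_k(x,\tau_i)$. Finally, $\psi(y)\le\psi(x)+2\sum_kv_k(x)|y_k-x_k|\lesssim\tau_i$. None of these constants depends on $K_0$.

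(b) Some $k$ has $v_k(x)\ge1/(2\sqrt d)$, and $\psi(x+te_k)\ge tv_k(x)$ for $0<t\le v_k(x)$. If $t$ is a large constant multiple of $\tau_i$, then (6) fails at $x+te_k$. Some Pareto system is therefore below $x+te_k$. It is not $i$, since $d\ge2$.

(c) Let $y=g(i')$ and $f=v(y)+t\mathbf 1-v(x)\geqq0$. Then
$$2v(x)^\top f+\|f\|^2=\|v(y)+t\mathbf 1\|^2-\|v(x)\|^2\lesssim t+\psi(x)\lesssim t.$$
Consequently $|v_k(y)-v_k(x)|\lesssim w_k(x,t)$. By (S2), $w_k(y,t)\asymp w_k(x,t)$, and (S1) gives $\tau_{i'}\lesssim t$. It remains to treat a coordinate in which $x_k$ or $y_k$ is positive. There $v_k(x)\lesssim\sqrt t$, so $w_k(x,t)\asymp\sqrt t$, and both positive parts are $O(\sqrt t)$ by shallowness. ∎

### 4.2 Small Gaps Are Rare

For $X$ uniform in $\mathcal B$,
$$r\,\mathbb E\big[\tau(X)^{-a};\,X\text{ shallow}\big]=\tilde O(q\,r^{a/d}),\qquad a=0,1,2.\tag{7}$$
The case $a=0$ holds because shallow points lie within $O(L)$ of the sphere. For the other cases, a shallow $x$ satisfies
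$$\tau(x)\gtrsim1-\|x\|^2+1/r\qquad\text{and}\qquad\tau(x)^d=\frac Mr\prod_k\big(v_k(x)+\sqrt{\tau(x)}\big)\gtrsim\frac1r\prod_k|x_k|.$$
Apply the first bound to one factor $1/\tau$ and, if $a=2$, the second bound to the other. In polar coordinates, the radial integral is $O(\log r)$, and the angular integral is finite because $1/d<1$.

We also need a volume bound. Fix $x$, and confine $b$ specified coordinates to given intervals of length $2t$. The expected number of systems that lie in $\mathcal N(x)$ and meet these conditions is
$$O\big(M(t/\tau(x))^b\big).\tag{8}$$

A *gap* is a pair of neighbors $\{s,s'\}$ together with a coordinate $k$. Its *size* is $|g_k(s)-g_k(s')|$. Let $\mathcal T$ list the sizes of all gaps and all the numbers $D_j$. Put $t_0:=(\log r)^{-A}\sqrt q/r$ for a sufficiently large constant $A$.

**Lemma 3.** *W.h.p.:*

*(a) $p=\tilde O(q)$, $\sum_{i\in\mathcal P}\tau_i^{-2}=\tilde O(r^2/q)$, and $\tau_i\ge t_0$ for all $i\in\mathcal P$;*

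*(b) no system belongs to two gaps of size at most $t_0$;*

*(c) $\sum_{t\in\mathcal T}t^{-2}=\tilde O(r^2)$ and $\sum_{t\in\mathcal T}\max\{t,t_0\}^{-2}=\tilde O(r^2/\sqrt q)$.*

*Proof.* (a) The first two claims follow from (7) and Markov's inequality. The second implies the third when $A$ is large.

(b) Two gaps that share a system involve either two partners, or one partner on two coordinates. By (7) and (8), the expected number of such pairs with sizes at most $t_0$ is $t_0^2\,\tilde O(r^2/q)$. This tends to zero when $A$ is large.

(c) By (7) and (8), the expected number of gaps of size at most $y$ is $\tilde O(ry)$. To count small $D_j$, let $\delta_j=\max_{s\ne j}\min_k(g_k(j)-g_k(s))$. No system is below a phantom, so $0<\delta_j\le D_j$ for $j\notin\mathcal P$. Moving $g(j)$ by $y\mathbf 1$ adds $y$ to $\delta_j$. Conditioning on the other systems therefore gives $\mathbb P\{0<\delta_j\le y\}\lesssim y$.

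Thus $\mathbb E\,\#\{t\in\mathcal T:t\le y\}=\tilde O(ry)$, and $\min\mathcal T=\tilde\Omega(1/r)$ w.h.p. For any deterministic $t_1>0$,
$$\mathbb E\sum_{t\in\mathcal T}\max\{t,t_1\}^{-2}=\int_{t_1}^\infty2y^{-3}\,\mathbb E\,\#\{t\in\mathcal T:t\le y\}\,dy=\tilde O(r/t_1).$$
Apply Markov's inequality with $t_1$ equal to the lower bound on $\min\mathcal T$, and then with $t_1=t_0$. ∎

### 4.3 Prescribed Configurations Occur

Let $\omega=r^{-1/d}$. Consider points $\xi$ with $\|\xi\|=1-2\sqrt d\,\omega$ and all coordinates at most $-1/(2\sqrt d)$. The *window* at $\xi$ is $\{x\in\mathcal B:x\leqq\xi+3\omega\mathbf 1\}$. Its diameter is $O(\omega)$, since $\xi^\top x\le\|\xi\|$ on $\mathcal B$. We may therefore fix $\Omega(q)$ disjoint windows.

Within a window we use *local units*: positions become $(x-\xi)/\omega$, and allocations are multiplied by $\omega^2$. Rates are unchanged, and the window contains $[-2,2]^d$.

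Let $0<\delta\le1/(100d)$ and $0<\varepsilon\le1$. A *cell* is a window containing exactly the following systems. It has $d$ *guards* $a_k$, with $g(a_k)\in2e_k-\mathbf 1+[-0.1,0.1]^d$, and an *anchor* $i$, with $g(i)\in[-0.1,0.1]^d$. Its remaining systems depend on its type.

- **Type A.** Let $u^\circ=(g_1(i),g_2(a_2),\dots,g_d(a_d))$, and write $\Delta=g(j)-u^\circ$ for a system $j$.
  - There is one *victim*, with $\Delta_1\in[3\delta,4\delta]$ and $g_l(j)\in[0.4,0.6]$ for $l\ge2$.
  - There are $m\ge0$ *decoys*, each with $\Delta_2\in[\delta,2\delta]$, $\Delta_1/\Delta_2\in(C_{12},C_{12}+\varepsilon)$, and $g_l(j)\in[0.4,0.6]$ for $l\ge3$.
- **Type B.** There is one *twin* $i'$, with $g(i')-g(i)\in\delta\big([1,1+\varepsilon]^{d-1}\times[-2d,-d]\big)$.

A system in a window can be dominated only from within that window. Hence the guards, anchor, and twin are Pareto. The decoys are dominated by $a_2$, the anchor is the only Pareto system dominating the victim, and $u^\circ$ is a phantom.

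**Lemma 4.** *For $m\le\log r$, the expected numbers of cells of types A and B are at least constant multiples of $q\delta(\gamma\varepsilon\delta^2)^m/m!$ and $q\delta^d\varepsilon^{d-1}$, respectively. If either expectation tends to infinity, the corresponding number is at least half its expectation w.h.p.*

*Proof.* Suppose a cell has $b$ systems, and let $\pi=O(1/r)$ be the probability mass of a window. The window is a cell with probability
$$r(r-1)\cdots(r-b+1)\,\frac{U}{(r\operatorname{vol}\mathcal B)^{b}}\,(1-\pi)^{r-b}.$$
Here $U$ is the volume of admissible positions in local units, divided by $m!$ for type A. This gives the stated expectations. The same formula for two disjoint windows shows that their joint probability is at most $1+O(b/r)$ times the product of their probabilities. Chebyshev's inequality completes the proof. ∎

Apply the lemma to type A with $m=0$, first with constant $\delta$ and then with $\delta=(\log r)/q$. Together with Lemma 3(a), this shows that w.h.p.
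$$q\lesssim p=\tilde O(q),\qquad D:=\min_{j\notin\mathcal P}D_j=\tilde O(1/r).\tag{9}$$

## 5 The Allocation with Every Constraint Retained

We first show that dropping exclusion constraints has no effect.

**Lemma 5.** *W.h.p., for every $m$, every feasible point of $Q_m$ satisfies all exclusion constraints and has $n_i\gtrsim\tau_i^{-2}$ for all $i\in\mathcal P$.*

*Proof.* The nearest exclusion constraint for $i$ is retained, so Lemma 2(b) gives $1/n_i\lesssim\tau_i^2\le L^2$. A violated constraint $E_{i'i}$ thus has $h(g(i')-g(i))\lesssim L$. By Lemma 2(c), it also has $h(g(i)-g(i'))\le K\sqrt L$.

By Lemma 2(c) again, any Pareto pair satisfying this last inequality is at distance $O(L^{1/4})$. The expected number of shallow pairs that close is $O((rL)^2L^{(d-1)/4})=o(q^2)$. By (9), w.h.p. they form a vanishing fraction of all Pareto pairs. The percentile rule then retains the violated constraint, which contradicts feasibility. ∎

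**Lemma 6.** *W.h.p., $|N_\infty-N^*|=\tilde O(r^2/\sqrt q)$, and $N^*$ and all $N_m$ are $\tilde\Theta(r^2)$. Moreover, every optimal solution of every $Q_m$ has $c\ge1+\sigma$, where $\sigma:=(\log r)^{-K}$.*

*Proof.* **Critical pairs.** Call a constraint *critical* if its difference vector has $\max_k\Delta_k\le t_0$. By Lemmas 2(a) and 3(a), every coordinate of such a vector with $|\Delta_k|\le t_0$ gives a gap containing $i'$ (for exclusion) or $j$ (for inclusion). By Lemma 3(b), exactly one coordinate has $\Delta_k=t\in(0,t_0]$, and the others are less than $-t_0$. Since $tVe_k\geqq\Delta$, we have $h_V(\Delta)=t$ for $V\in\{C,\Sigma\}$.

Call $\{i,i'\}$, or $\{j,i_k(u)\}$, a *critical pair* of size $t$. By Lemma 3(b), critical pairs are disjoint, and each has a single size. Let $\Lambda$ be the sum of $4/t^2$ over these pairs.

**Lower bound.** For a critical pair $\{s,s'\}$, we claim that
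$$1/n_s+1/n_{s'}\le t^2\tag{10}$$
is equivalent to its constraint and is necessary for $z(n)\ge1$. This is immediate for exclusion. For inclusion, (4) shows that (10) suffices. For necessity, substitute $x=g(j)-\theta tCe_k$ in (2), where $\theta\in[0,1]$. With $i=i_k(u)$, the value is $n_j\theta^2t^2+n_i(1-\theta)^2t^2$, and its minimum is $t^2/(1/n_j+1/n_i)$.

The same expression bounds (1), using $\Sigma$ in place of $C$. Indeed, a Pareto system $s\ne i$ below $x$ would have $g_l(s)<u_l$ for $l\neq k$, and hence $u_k\le g_k(s)<u_k+t$. It would form a second small gap with $i$. The claim follows. Since (10) implies $n_s+n_{s'}\ge4/t^2$, we obtain $N^*\ge\Lambda$ and, by Lemma 5, $N_\infty\ge\Lambda$.

**Upper bound.** Let $b_i$ be the minimum of $\tau_i$ and the sizes of all gaps containing $i$. Take $c=2$ and $n_i=K/\max\{b_i,t_0\}^2$. Add $2/t^2$ to $n_i$ if $i$ belongs to a critical pair of size $t$. All critical constraints now hold.

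Consider a noncritical exclusion constraint, and let $t=\max_k\Delta_k>t_0$. If $t\le\tau_i$, then $t$ is the size of a gap containing both systems. Otherwise $t\gtrsim\max\{\tau_i,\tau_{i'}\}$ by Lemma 2(c). In either case $n_i,n_{i'}\ge2/t^2$ for large $K$, and the constraint holds.

Consider a noncritical inclusion constraint and the contributor $i$ of an active coordinate $k$. Either $h(\Delta)>\tau_i\ge b_i$, or $j$ is a neighbor of $i$ and $b_i\le|\Delta_k|\le h(\Delta)$. Thus $n_i\ge K/h(\Delta)^2$. Since $n_j\ge2/h(\Delta)^2$, the constraint holds by (5).

If $D_j\le t_0$, then $D_j$ is the size of a critical pair containing $j$. Lemma 3(a,c) therefore bounds the total allocation by $\Lambda+\tilde O(r^2/\sqrt q)$, and gives $\Lambda=\tilde O(r^2)$. This bounds $N_\infty$. Applied with $C=\Sigma$, it also bounds $N^*$, by Lemma 1.

**The remaining claims.** Moving $j$ alone in (1) gives $z(n)\lesssim n_jD_j^2$, so $N^*\gtrsim D^{-2}=\tilde\Omega(r^2)$.

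Every $Q_m$ retains a pair $(j,u)$ with $h(g(j)-u)=D$. Let $x^*$ be the minimizer defining this value, and substitute $x=g(j)-\theta x^*$ in (2). For any feasible $n$, we get $1\le c\theta^2+|n|D^2(1-\theta)^2$ for all $\theta\in[0,1]$. Hence
$$\frac1c+\frac1{|n|D^2}\le1.$$
It follows that $D^{-2}\le N_m\le N_\infty=\tilde O(r^2)$. At an optimum, $c-1\ge1/(N_mD^2)=\tilde\Omega(1)$. ∎

When $C=\Sigma$, Lemmas 1 and 5 give $z(n)\ge1$ for every feasible point of $Q_\infty$. Lemma 6 and (9) now yield this section's main result.

**Theorem 1.** *Under Assumptions 1 and 2, let $C=\Sigma$. W.h.p., every optimal solution of $Q_\infty$ has efficiency $1-\tilde O(p^{-1/2})$.*

## 6 The Price of Constraint Reduction

### 6.1 Isolating a Cell

An anchor appears in many constraints. We show that all but a few of them can be met cheaply.

Fix a cell and use local units. Let $\mathcal I$ contain the anchor and, for type B, the twin. A constraint *involves* $\mathcal I$ if a member of $\mathcal I$ is one of its two Pareto systems or contributes to its phantom. Such a constraint is *exceptional* if $\max_k\Delta_k<1/4$.

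To list the exceptional constraints, suppose a member of $\mathcal I$ contributes to $u$. Then every $u_k>-1/2$. Since no guard is below $u$, we have $u_k\le g_k(a_k)$ for every $k$. All contributors of $u$ are therefore guards or members of $\mathcal I$.

A system outside the window has some coordinate $k$ greater than $3$. If it is Pareto, it also has a coordinate less than $-0.9$, because $a_k$ does not dominate it. Thus no constraint with an outside system is exceptional, and neither is an exclusion constraint with a guard. This leaves the following.

- For type B, only the two exclusion constraints between the anchor and the twin are exceptional.
- For type A, only the constraints of the victim and decoys at $u^\circ$ are exceptional. Indeed, if the anchor contributes coordinate 1, then $u=u^\circ$. If it contributes a coordinate $k\ge2$, the victim and decoys have $\Delta_k\ge0.3$.

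**Lemma 7.** *There is $H=\tilde O(1)$ such that the following holds w.h.p. for every $m$ and every cell, in local units. Let $n$ be optimal for $Q_m$. Let $n'$ arise from $n$ by changing the allocations of $\mathcal I$ and possibly increasing those of the guards. If $n'$ satisfies the retained exceptional constraints, then $|n|\le|n'|+H$.*

*Proof.* We make $n'$ feasible by increasing Pareto allocations. Constraints not involving $\mathcal I$ cannot have deteriorated.

Add $H_0\ge32$ to every guard and every member of $\mathcal I$. For a nonexceptional inclusion constraint involving $\mathcal I$, (5) and Lemma 6 give
$$1/F_{ju}\le1/(1+\sigma)+16K/H_0.$$
This is at most one for a suitable $H_0=O(1/\sigma)$.

Suppose a nonexceptional exclusion constraint between $s\in\mathcal I$ and a Pareto system $s'$ is still violated. Then $n_{s'}<2/h(\Delta)^2\le32$, and adding $32$ to $n_{s'}$ repairs it. We count such systems $s'$.

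By Lemma 5, $h(\Delta)\lesssim L/\omega$. In the original units, every $v_k(g(s))\gtrsim1$. Lemma 2(c) thus places $s'$ within local distance $O(L/\omega)$ of the cell. Also, $n$ satisfies all exclusion constraints, so Pareto systems with allocations less than $32$ are separated by a constant. There are therefore $O((L/\omega)^d)=O(\log r)$ systems to repair.

The total increase is $\tilde O(1)$, and the optimality of $n$ proves the claim. ∎

### 6.2 An Upper Bound on Efficiency

**Proposition 1.** *Let $1\le m=m(r)\le\log r$. W.h.p., every optimal solution of $Q_m$ has $z(n)=\tilde O(q^{-2/(2m+1)})$, with constants independent of $m$.*

*Proof.* Let $\varepsilon$ be a small constant multiple of $\sigma$, and let $\delta=(\log r)^Kq^{-1/(2m+1)}$. If $\delta>1/(100d)$, the claim follows from $z(n)\le N_m/N^*=\tilde O(1)$. Otherwise, for large $K$, Lemma 4 provides a type A cell w.h.p. We work in its local units.

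**The victim's constraint at $u^\circ$ is dropped.** For the victim, the minimizer defining $h(\Delta)$ is $\Delta_1Ce_1$. Thus $h(\Delta)\ge3\delta$, and only coordinate 1 is active.

For a decoy, deleting the first requirement leaves the unique minimizer $\Delta_2Ce_2$. This vector violates the deleted requirement, so coordinate 1 is active. Moreover, $\Delta_2(Ce_2+\varepsilon e_1)\geqq\Delta$, which gives
$$h(\Delta)\le(1+O(\varepsilon))\Delta_2<3\delta.$$
All $m$ decoys therefore precede the victim on its only active coordinate.

**The decoys do not need the anchor.** Consider a decoy $j$ whose constraint at $u^\circ$ is retained. By Lemma 6 and the choice of $\varepsilon$,
$$\theta:=\frac1{n_j\Delta_2^2}=\frac{D_j^2}{c\Delta_2^2}\le\frac{1+O(\varepsilon)}{1+\sigma}\le1-\frac\sigma4.$$
Substituting $x=g(j)-\theta\Delta_2Ce_2$ in (2) gives
$$1\le\theta+n_i(\Delta_1-\theta C_{12}\Delta_2)_+^2+n_{a_2}(1-\theta)^2\Delta_2^2.$$
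Let $\beta=(1+|C_{12}|)/2<1$. If $\varepsilon\le(1-|C_{12}|)\sigma/8$, then $\Delta_1-\theta C_{12}\Delta_2\le\beta(1-\theta)\Delta_2$. Hence
$$n_{a_2}+\beta^2n_i\ge\frac1{(1-\theta)\Delta_2^2}.$$

Define $n'_i=0$ and $n'_{a_2}=n_{a_2}+\beta^2n_i$, leaving the other allocations unchanged. This definition does not depend on the decoy. We have $1/n_j+1/n'_{a_2}\le\Delta_2^2$, so $n'$ satisfies every retained exceptional constraint, by (4).

Lemma 7 now gives $(1-\beta^2)n_i\le H$. Finally, evaluate (1) for the victim at its own mean. Only the anchor dominates it, so $z(n)\le16\delta^2n_i=\tilde O(\delta^2)$. ∎

### 6.3 A Matching Lower Bound

**Proposition 2.** *Fix $m<\infty$. W.h.p., every optimal solution of $Q_m$ has $z(n)=\tilde\Omega(q^{-2/(2m+1)})$, with constants that may depend on $m$.*

*Proof.* Let $\zeta=(\log r)^{-K}q^{-1/(2m+1)}$. Suppose that $F_{ju}(n)<\gamma\zeta^2$ for some pair, which is necessarily dropped. Write $t=h(g(j)-u)$. By (3), some active coordinate $k$ has $g_k(j)-u_k\gtrsim t$. Let $i=i_k(u)$.

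Since $c\ge1$, we have $1/n_j\le t^2$, and (4) gives $n_it^2\lesssim\gamma\zeta^2$. For small $\gamma$, this and Lemma 5 imply
$$n_it^2<1,\qquad t\le\zeta\tau_i.$$

Because $j$ was dropped, there are $m$ other systems $j_1,\dots,j_m$, retained at $u$, for which $k$ is active and $h(g(j_a)-u)\le t$. By (3) and Lemma 2(a), all $m+1$ systems lie in $\mathcal N(g(i))$ and have $k$th coordinate within $\zeta\tau_i$ of $g_k(i)$. The other contributors of $u$ also lie in $\mathcal N(g(i))$.

Each $j_a$ satisfies its constraint. In the upper bound of (4), coordinate $k$ supplies at most $n_it^2<1$. Some $l\ne k$ must therefore have
$$0<g_l(j_a)-g_l(i_l(u))\le\zeta\tau_i.$$
Thus each $j_a$ is confined in two coordinates, while $j$ is confined in one.

We count such tuples by choosing the shallow system $i$, then at most $d-1$ other contributors, then $j,j_1,\dots,j_m$. These systems are distinct, and the coordinates can be chosen in boundedly many ways. By (7) and (8), the expected number of tuples is at most
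$$\tilde O(q)\,M^{d-1}(M\zeta)(M\zeta^2)^m,$$
which tends to zero for large $K$.

Hence w.h.p. every $F_{ju}(n)\ge\gamma\zeta^2$. Every $E_{i'i}(n)\ge1$ by Lemma 5. Replacing $C$ by $\Sigma$ changes these rates by bounded factors, so Lemma 1 gives $z(n)\gtrsim\zeta^2$. ∎

Lemma 6 gives $N^*/N_m=\tilde\Theta(1)$, and (9) gives $p=\tilde\Theta(q)$. The two propositions therefore prove our main result.

**Theorem 2.** *Under Assumptions 1 and 2, let $C\in\{\Sigma,I\}$ and fix a finite $m\ge1$. W.h.p., every optimal solution of $Q_m$ satisfies*
$$\operatorname{eff}(n)=\tilde\Theta\big(p^{-2/(2m+1)}\big).$$
*In particular, SCORE and iSCORE have efficiency $\tilde\Theta(p^{-2/3})$. The upper bound also holds for $m=m(r)\le\log r$, with constants independent of $m$. Consequently, for some $\gamma>0$, the efficiency tends to zero in probability whenever $m\le\gamma\log r/\log\log r$.*

## 7 The Price of Independence

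By Lemma 6, ignoring correlation barely changes the total budget in the unreduced program. It still affects the rate, because one undersampled pair suffices to lower the minimum.

**Theorem 3.** *Under Assumptions 1 and 2, suppose all off-diagonal entries of $\Sigma$ equal $\rho\in[0,1)$, and let $C=I$. W.h.p., every optimal solution of $Q_\infty$ satisfies*
$$\frac{1-o(1)}{1+(d-1)\rho}\le\operatorname{eff}(n)\le\frac{1+o(1)}{1+(d-2)\rho}.$$

*Proof.* By Lemma 6, $\operatorname{eff}(n)=(1+o(1))z(n)$. The largest eigenvalue of $\Sigma$ is $1+(d-1)\rho$. Thus every $E^\Sigma_{i'i}(n)$ and $F^\Sigma_{ju}(n)$ is at least $1/(1+(d-1)\rho)$, and Lemma 1 gives the lower bound.

For the upper bound, take $\delta=q^{-1/(2d)}$ and $\varepsilon=1/\log r$. Lemma 4 provides a type B cell w.h.p. In its local units, the values $n'_i=n'_{i'}=2/((d-1)\delta^2)$ satisfy both exceptional constraints. By Lemma 7,
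$$n_i+n_{i'}\le\frac4{(d-1)\delta^2}+H=\frac{4+o(1)}{(d-1)\delta^2}.$$
The vector
$$x=\frac{(1+\varepsilon)\delta}{1+(d-2)\rho}\,\Sigma(\mathbf 1-e_d)$$
satisfies $x\geqq g(i')-g(i)$, and $x^\top\Sigma^{-1}x=(d-1)(1+\varepsilon)^2\delta^2/(1+(d-2)\rho)$. Therefore
$$z(n)\le E^\Sigma_{i'i}(n)\le x^\top\Sigma^{-1}x\,\frac{n_i+n_{i'}}4\le\frac{1+o(1)}{1+(d-2)\rho}.\qquad∎$$

## 8 Concluding Remarks

On this random family, the asymptotic loss of SCORE comes entirely from dropping inclusion constraints. One remedy is to solve the reduced program, restore any violated constraints, and repeat until none remain. This procedure ends at a solution of $Q_\infty$, to which Theorem 1 applies. We have not bounded the number of rounds it takes.

SCORE remains far better than equal allocation, whose efficiency here is $O(N^*D^2/r)=\tilde O(1/r)$. Our constants are not optimized, and the theorems do not conflict with the good performance observed for small Pareto sets. They do not cover a fixed Pareto set, unequal covariance matrices, or the finite-budget behavior of sequential implementations.
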